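\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks
\begin{document}
\title{On the scaling of the covering radius:\\
Reed-Muller codes of linear order and polar codes of low rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the covering radius $\rho$ of binary Reed-Muller and polar codes of length $N=2^n$ and dimension $K$. By the sphere-covering bound, $N/2-\rho=O(\sqrt{NK})$. We show that for Reed-Muller codes of order $r\geq\epsilon n$, with $\epsilon>0$ fixed, this is the true order of magnitude: $\rho=N/2-\Theta(\sqrt{NK})$, with constants that depend only on $\epsilon$. For $r=\alpha n$ with $0<\alpha<\frac12$, the published upper and lower bounds on $N/2-\rho$ differ by a power of $N$. In the wider range where $r\leq n/2$ and $r/(\sqrt n\log n)\to\infty$, we obtain $N/2-\rho=\sqrt N K^{1/2-o(1)}$. We also prove that $\rho=N/2-\Theta(\sqrt{NK})$ for polar codes with $N^{\epsilon}\leq K\leq N^{1-\epsilon}$, designed for any fixed binary memoryless symmetric channel that is neither perfect nor useless.
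\end{abstract}

\section{Introduction}
Polar codes \cite{Ari09} and Reed-Muller codes are both generated by rows of the matrix $\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]^{\otimes n}$. Index the rows by $b\in\{0,1\}^n$. If the $N=2^n$ columns are suitably labeled by the points of $\F^n$, then row $b$ is the table of values of the monomial $\prod_{i:b_i=0}x_i$. The Reed-Muller code $\RM(r,n)$ uses the monomials of degree at most $r$. Its dimension and rate are
\[
K(r,n)=\sum_{i\leq r}\binom ni,\qquad R(r,n)=2^{-n}K(r,n).
\]
For a binary memoryless symmetric (BMS) channel $W$, let $W^b$ be the result of $n$ polarization steps, the $i$-th being $+$ if $b_i=1$ and $-$ if $b_i=0$. The polar code of dimension $K$ uses the $K$ rows with the smallest Bhattacharyya parameters $Z(W^b)$, ties being broken arbitrarily.

Hassani and Urbanke \cite{HU10} (see also \cite{HMTU13}) showed that these two rules are closely related. Put\footnote{We write $\log$ for the logarithm in base $2$, $\ln$ for the natural logarithm, and $h$ for the binary entropy function.} $A(b)=-\log Z(W^b)$, $A_0=-\log Z(W)$ and $S_i=b_1+\dots+b_i$. Their upper and lower processes amount to the bounds
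\begin{equation}\label{sandwich}
2^{S_n}\Bigl(A_0-\sum_{i=1}^n(1-b_i)2^{-S_i}\Bigr)\leq A(b)\leq 2^{S_n}A_0,
\end{equation}
which follow by induction from $Z(W^+)=Z(W)^2$ and $Z(W)\leq Z(W^-)\leq 2Z(W)-Z(W)^2$. They also showed that at a fixed positive rate every choice of rows contains a row of weight at most $2^{n/2+O(\sqrt n)}$. As packings, all these codes are therefore far from the best possible. Our objective is to find out how good they are as coverings.

The covering radius $\rho(\cC)$ of a code $\cC$ is the largest Hamming distance from a word to $\cC$. For $\RM(r,n)$ it is the largest $r$-th order nonlinearity of a Boolean function. We write codewords as vectors of signs, so that adding codewords means multiplying them pointwise. For a real vector $w$ let $M(w)=\max_{v\in\cC}\langle w,v\rangle$, and define
\begin{equation}\label{theta}
\theta(\cC)=\min_{w\neq0}\frac{M(w)}{\|w\|_1},\qquad\text{so that}\qquad
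N-2\rho(\cC)=\min_{w\in\{\pm1\}^N}M(w)\geq N\theta(\cC).
\end{equation}
The sphere-covering bound gives $N-2\rho=O(\sqrt{NK})$ for every code of dimension $K$. For orders proportional to $n$, the best published bounds that we know of in the other direction come from the recursive method of Cohen and Litsyn.

\begin{theorem}[{\cite{CL92}, \cite[Ch.~9]{CHLL97}, \cite[Theorem~19 and Lemma~20]{EWS21}}]\label{known}
Fix $0<\alpha<\frac12$ and let $r=\lfloor\alpha n\rfloor$. Then
\[
N^{e(\alpha)-o(1)}\leq N-2\rho(\RM(r,n))\leq N^{\frac{1+h(\alpha)}2+o(1)},
\]
where $e(\alpha)=\frac12+\alpha\log(1+\sqrt2)$ for $\alpha\leq1-1/\sqrt2$, and $e(\alpha)=h(\alpha)$ otherwise.
\end{theorem}

The two exponents differ for every such $\alpha$. For $\alpha=\frac13$ they are about $0.918$ and $0.959$. Bounds through the dual distance \cite{Tie90} give only the order $\sqrt{2^rN}$, and the refinement of Carlet and Mesnager \cite{CM07} concerns fixed $r$. More is known about a \emph{random} word. Schmidt \cite{Sch13} showed that it attains the sphere-covering bound asymptotically for each fixed $r$, and Korada and Urbanke \cite{KU10} showed that polar codes attain the rate-distortion bound on average. The worst word can behave differently. For $r=1$ and even $n$, a bent function has $M(w)=\sqrt N$, whereas a random word has $M(w)$ of order $\sqrt{nN}$.

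In this paper we prove that for orders proportional to $n$ the sphere-covering bound on $N-2\rho$ is tight up to a constant factor. We then use \eqref{sandwich} to obtain the same conclusion for polar codes of polynomially small rate.

The proof shows that the correlation of $w$ with a suitable random codeword has a small characteristic function, which forces it to take large values. This would be easy if $w$ had random signs. For a fixed $w$ the randomness must come from the code, and we supply it by multiplying $w$ with one random codeword for each of a sequence of scales. Such dithering is classical in quantization \cite{Ziv85}, and with a single scale it is the usual argument for the Gale-Berlekamp switching game \cite{AS}. We pass from one scale to the next by Finner's form of H\"older's inequality \cite{Fin92}.

Section~\ref{results} states the results. In Section~\ref{proofs} we first analyze a family of auxiliary codes and then deduce the results. The choice of the auxiliary codes is carried out in the appendix.

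\section{Main Results}\label{results}
\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $1\leq r\leq n/2$ the code $\cC=\RM(r,n)$, of dimension $K=K(r,n)$, satisfies
\[
2^{-C\frac nr\log^3\frac nr}\,\sqrt{NK}\ \leq\ N\theta(\cC)\ \leq\ N-2\rho(\cC)\ \leq\ \sqrt{2NK\ln2}.
\]
\end{theorem}

{\em Discussion:} For $r\geq\epsilon n$ the first factor is bounded below by a constant, so that
\[
\rho(\RM(r,n))=\frac N2-\Theta_\epsilon(\sqrt{NK}).
\]
This extends to $r>n/2$, because $\theta$ increases with the code and $K(\lfloor n/2\rfloor,n)\geq N/2$. In the setting of Theorem~\ref{known} we get
\[
\frac N2-\rho=\Theta\bigl(n^{-1/4}N^{(1+h(\alpha))/2}\bigr),
\]
which determines both the power of $N$ and the power of $\log N$. Since $\log K\geq r\log\frac nr$, the first factor in Theorem~\ref{main} is $K^{-o(1)}$ as soon as $r/(\sqrt n\log n)\to\infty$. The theorem does not identify the leading constant, and it gives nothing new for fixed $r$.

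The bound on $\theta$ says more than the bound on $\rho$. To state one consequence, recall from \cite{EWS21} the $\nu$-th generalized covering radius $\rho_\nu$. It is the least integer such that any $\nu$ words can be turned into codewords by changes within a common set of $\rho_\nu$ positions.

\begin{corollary}\label{cor}
Fix $\epsilon>0$, let $n\geq2$ and $\epsilon n\leq r\leq n$, and put $K=K(r,n)$.
\begin{enumerate}
\item There is $c=c(\epsilon)>0$ such that for every $f:\F^n\to\F$ there is a random polynomial $P$ of degree at most $r$ with $\mathbb P(P(x)=f(x))\geq\frac12+c\sqrt{K/N}$ at every point $x$.
\item For each fixed $\nu\geq1$, we have $\rho_\nu(\RM(r,n))=(1-2^{-\nu})N-\Theta_{\epsilon,\nu}(\sqrt{NK})$.
\end{enumerate}
\end{corollary}

Polar codes obey the same law, whichever channel they are designed for.

\begin{theorem}\label{polar}
Let $W$ be a BMS channel with $0<Z(W)<1$, and let $0<\epsilon<\frac12$. There is $c=c(W,\epsilon)>0$ such that, for all large $n$ and all $N^\epsilon\leq K\leq N^{1-\epsilon}$, the polar code $\cC$ of dimension $K$ for $W$ satisfies
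\[
c\sqrt{NK}\leq N\theta(\cC)\leq N-2\rho(\cC)\leq\sqrt{2NK\ln2}.
\]
\end{theorem}

{\em Discussion:} A polar code omits some monomials of low degree, since a long run of zeros near the start of $b$ ruins the channel $W^b$. Theorem~\ref{polar} therefore does not follow directly from Theorem~\ref{main}. We prove both by finding a good covering subcode of the Reed-Muller code on whose rows the sum in \eqref{sandwich} stays bounded.

\section{Proof of the Main Results}\label{proofs}
\subsection{Analyzing auxiliary codes}
For a linear code $V$ and a real vector $w$ of the same length, let
\[
\phi_V(w)=\E\,e^{\ii\langle w,v\rangle},\qquad v\text{ uniform in }V.
\]
If $V$ contains the constant polynomial $1$, then it is closed under $v\mapsto-v$ and $\phi_V$ is real. We begin with three inequalities.

\begin{lemma}\label{poisson}
Let $X$ be a random variable with $\E X=0$ and $|X|\leq M$. Then
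\[
M\geq\frac1\pi\int_{-\infty}^{\infty}\frac{-\ln|\E e^{\ii tX}|}{t^2}\,dt .
\]
\end{lemma}
\begin{IEEEproof}
The entire function $F(z)=\E e^{\ii z(X+M)}$ has modulus at most $1$ in the upper half-plane. By Jensen's inequality, $F(\ii y)\geq e^{-My}$ for $y>0$. The Poisson inequality for bounded analytic functions \cite[Ch.~II, Sec.~4]{Gar} now gives
\[
-My\leq\ln|F(\ii y)|\leq\frac1\pi\int_{-\infty}^\infty\frac{y\ln|F(t)|}{t^2+y^2}\,dt .
\]
Divide by $-y$ and let $y\downarrow0$, using monotone convergence.
\end{IEEEproof}

The next lemma is a special case of Finner's inequality \cite{Fin92}.

\begin{lemma}\label{finner}
Let $Y_y$, $y\in\F^k$, be nonnegative random variables, and let $I\subseteq\F^k$ be nonempty. Suppose that the variables indexed by any one translate of $I$ are independent. Then for every $s\geq2^k/|I|$,
\[
\E\prod_yY_y\leq\prod_y(\E Y_y^s)^{1/s}.
\]
\end{lemma}
\begin{IEEEproof}
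The right side increases with $s$, so take $s=2^k/|I|$. Each $y$ lies in $I+z$ for exactly $|I|$ values of $z$. Hence $\prod_yY_y=\prod_z(\prod_{y\in I+z}Y_y^s)^{1/2^k}$. Apply H\"older's inequality to the product over $z$, and then use independence.
\end{IEEEproof}

Let $V$ be a nonzero linear code of rate $R$ on $\F^k$ that is invariant under translations. Every translate of an information set is then an information set. So each coordinate of a uniform codeword is unbiased, and Lemma~\ref{finner} applies with $s=1/R$ to functions of the single coordinates. The same holds for several independent codewords at once.

\begin{lemma}\label{highrate}
If $U$ is a Reed-Muller code of rate at least $\frac34$, then for every real vector $w$,
\[
|\phi_U(w)|\leq\exp\Bigl(-\sum_x\bigl(\tfrac12w(x)^2-w(x)^4\bigr)_+\Bigr),
\]
where $z_+=\max(z,0)$.
\end{lemma}
\begin{IEEEproof}
Expanding $\prod_x(\cos w(x)+\ii v(x)\sin w(x))$ and averaging over $v\in U$ gives
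\[
\phi_U(w)=\sum_{T}\ \prod_{x\notin T}\cos w(x)\prod_{x\in T}\ii\sin w(x),
\]
where $T$ runs over the supports of the words of $U^\perp$. Let $R'\leq\frac14$ be the rate of $U^\perp$. If $R'>0$, take absolute values and apply Lemma~\ref{finner} to a uniform word of $U^\perp$. The factor $|U^\perp|$ contributes $2^{R'}$ per coordinate, and we get
\[
|\phi_U(w)|\leq\prod_x\bigl(|\cos w(x)|^{1/R'}+|\sin w(x)|^{1/R'}\bigr)^{R'}
\leq\prod_x\bigl(\cos^4w(x)+\sin^4w(x)\bigr)^{1/4}.
\]
The final bound also holds if $R'=0$. To conclude, use $\cos^4z+\sin^4z=1-\frac12\sin^22z$ and $\frac18\sin^22z\geq\frac12z^2-\frac23z^4$.
\end{IEEEproof}

We now define the auxiliary codes. Fix integers $k,q\geq1$ with $qk<n$, and $0\leq a<k$. For $1\leq j\leq q$, \emph{block} $j$ consists of the variables $x_{(j-1)k+1},\dots,x_{jk}$. For $0\leq j\leq q$, let $\Omega_j=\F^{n_j}$ be the space of the last $n_j=n-jk$ variables. Thus $\Omega_{j-1}=\F^k\times\Omega_j$. The \emph{sections} of a vector $w$ on $\Omega_{j-1}$ are the vectors $w_y=w(y,\cdot)$ on $\Omega_j$, for $y\in\F^k$. A function on $\Omega_j$ is also regarded as a function on each $\Omega_i$ with $i<j$.

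For $1\leq i\leq q$, let $\cM_i$ be a nonempty set of monomials on $\Omega_i$ that is closed under taking divisors. We assume the following extension property.
\begin{itemize}
\item[(E)] If $i<j\leq q$ and a member of $\cM_i$ involves only the variables of $\Omega_j$, then its product with any monomial of degree at most $a$ in block $j$ is in $\cM_i$.
\end{itemize}
For $j\geq i$, let $V_{i,j}$ be the code on $\Omega_j$ spanned by the members of $\cM_i$ that involve only the variables of $\Omega_j$. These codes are invariant under translations and contain the constants. Write $V_i=V_{i,i}$, and let $R_i=|\cM_i|/2^{n_i}$ be its rate.

For $1\leq j\leq q$, let $U_{j-1}$ be the code of all words on $\Omega_{j-1}$ whose sections lie in $V_j$. Let $U_q$ be a Reed-Muller code on $\Omega_q$ of rate at least $\frac34$. Finally, let $\cC^*$ be the code on $\F^n$ generated by $U_0,\dots,U_q$.

\begin{lemma}\label{key}
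If $s$ is an even integer with $s\geq1/R(a,k)$, then
\[
\theta(\cC^*)\geq\frac1{30}\Bigl(\sum_{j=1}^q\frac{(6s)^j}{R_j}\Bigr)^{-1/2}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\gamma_q=\frac12$ and $\beta_q=1$, and for $j=q,\dots,1$ define
\[
\gamma_{j-1}=\frac{\gamma_j}{1+2^{-j}},\qquad
\beta_{j-1}=3s\Bigl(\beta_j+\frac{2^j}{8R_j}\Bigr).
\]
Then
\begin{equation}\label{consts}
\frac1{2e}\leq\gamma_j\leq\frac12,\qquad
\beta_0=(3s)^q+\sum_{j=1}^q\frac{(6s)^j}{8R_j}\leq\sum_{j=1}^q\frac{(6s)^j}{R_j}.
\end{equation}
Let $\chi_j(z)=(\gamma_jz^2-\beta_jz^4)_+$. For a vector $w$, write $\chi_j(w)=\sum_x\chi_j(w(x))$.

Call a random real vector $w$ on $\Omega_j$ \emph{admissible at level $j$} if it has the form
\[
w(x)=F(x,e_1(x),\dots,e_m(x)).
\]
Here $F$ is deterministic, $m\geq0$, and $e_1,\dots,e_m$ are independent, each uniform in one of the codes $V_{1,j},\dots,V_{j,j}$. The admissible vectors at level $0$ are the deterministic ones.

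Let $u_1,\dots,u_q$ be uniform in $U_1,\dots,U_q$, independent of each other and of everything else. Put $g_j=u_{j+1}\cdots u_q$, with $g_q$ identically $1$. We claim that every $w$ admissible at level $j$ satisfies
\begin{equation}\label{claim}
\E_{g_j}\ln\E_w\Bigl[\,|\phi_{U_j}(g_jw)|\,e^{\chi_j(w)}\Bigr]\leq0 .
\end{equation}
A subscript indicates what is averaged, and $\ln0=-\infty$. For $j=q$ the claim follows from Lemma~\ref{highrate}. Assume it at level $j\geq1$, and let $w$ be admissible at level $j-1$.

\emph{Step 1: separating the sections.} The code $U_{j-1}$ is a direct sum of copies of $V_j$, and $g_{j-1}$ is a function on $\Omega_j$. Hence
\[
|\phi_{U_{j-1}}(g_{j-1}w)|\,e^{\chi_{j-1}(w)}=\prod_{y\in\F^k}\Phi_y,\qquad
\Phi_y=|\phi_{V_j}(g_{j-1}w_y)|\,e^{\chi_{j-1}(w_y)} .
\]
Consider a uniform word of $V_{i,j-1}$, where $i<j$. Its sections lie in $V_{i,j}$, because $\cM_i$ is closed under divisors. By (E), the code $V_{i,j-1}$ contains $\RM(a,k)\otimes V_{i,j}$. So the sections indexed by an information set of $\RM(a,k)$ can be prescribed arbitrarily, and they are independent and uniform in $V_{i,j}$. For fixed $g_{j-1}$, Lemma~\ref{finner} therefore gives
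\[
\ln\E_w\prod_y\Phi_y\leq\frac1s\sum_y\ln\E_w\Phi_y^s .
\]
It remains to show that $\E_{g_{j-1}}\ln\E_w\Phi_y^s\leq0$ for each $y$.

\emph{Step 2: averaging over $u_j$.} Let $v_1,\dots,v_s$ be new independent uniform words of $V_j$, and let $\xi=v_1+\dots+v_s$, the sum being taken over the reals. The vector $w'=w_y\xi$ is admissible at level $j$. Since $\phi_{V_j}$ is real and $s$ is even,
\[
\E_{u_j}|\phi_{V_j}(u_jg_jw_y)|^s=\E_{u_j}\E_\xi\,e^{\ii\langle g_jw_y\xi,\,u_j\rangle}=\E_\xi\,\phi_{U_j}(g_jw').
\]
Put $Y=|\phi_{U_j}(g_jw')|$, $H=s\chi_{j-1}(w_y)$ and $H'=\chi_j(w')$. For fixed $g_j$, Jensen's inequality gives
\begin{equation}\label{step2}
\E_{u_j}\ln\E_w\Phi_y^s\leq\ln\E_{w,\xi}\bigl[Ye^{H}\bigr].
\end{equation}

\emph{Step 3: replacing $H$ by $H'$.} Let $\lambda=2^j$. We first show that for every fixed $w_y$,
\begin{equation}\label{tail}
\E_\xi\,e^{-\lambda H'}\leq e^{-(1+\lambda)H}.
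\end{equation}
Put $\mu=\lambda/R_j$, and let $\zeta$ be a sum of $s$ independent uniform signs. Lemma~\ref{finner}, applied to the coordinates of $v_1,\dots,v_s$, gives
\[
\ln\E_\xi\,e^{-\lambda H'}\leq\sum_{x\in\Omega_j}R_j\ln\E\,e^{-\mu\chi_j(w_y(x)\zeta)}.
\]
We have $\E\zeta^2=s$ and $\E\zeta^4\leq3s^2$. Thus for real $z$,
\[
\E\chi_j(z\zeta)\geq\gamma_jsz^2-3\beta_js^2z^4,\qquad \E\chi_j(z\zeta)^2\leq\tfrac34s^2z^4 .
\]
Using $\ln t\leq t-1$, and $e^{-t}\leq1-t+t^2/2$ for $t\geq0$, we obtain
\[
R_j\ln\E\,e^{-\mu\chi_j(z\zeta)}\leq-\lambda s\bigl(\gamma_jz^2-3s(\beta_j+\mu/8)z^4\bigr)
=-\lambda s(\gamma_jz^2-\beta_{j-1}z^4).
\]
The left side is also at most $0$. Since $\lambda\gamma_j=(1+\lambda)\gamma_{j-1}$, it is at most $-(1+\lambda)s\chi_{j-1}(z)$. Summing over $x$ proves \eqref{tail}.

Now let $\tau=\lambda/(1+\lambda)$. As $0\leq Y\leq1$,
\[
Ye^H\leq Y^\tau e^H=\bigl(Ye^{H'}\bigr)^{\tau}\bigl(e^{(1+\lambda)H-\lambda H'}\bigr)^{1-\tau}.
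\]
By H\"older's inequality and \eqref{tail}, the right side of \eqref{step2} is at most $\tau\ln\E_{w,\xi}[Ye^{H'}]$. Its average over $g_j$ is at most $0$, by \eqref{claim} applied to $w'$. This completes the induction.

\emph{Step 4: conclusion.} Fix a real vector $w$ on $\F^n$, and let $M(w)$ refer to $\cC^*$. For fixed $g_0$ and uniform $u_0\in U_0$, the variable $\langle w,g_0u_0\rangle$ is symmetric and has modulus at most $M(w)$. Apply Lemma~\ref{poisson}, average over $g_0$, and use \eqref{claim} at level $0$ for each vector $tw$. This gives
\[
M(w)\geq\frac1\pi\int_{-\infty}^\infty\frac{\chi_0(tw)}{t^2}\,dt
=\frac{\|w\|_1}\pi\int_{-\infty}^\infty(\gamma_0-\beta_0t^2)_+\,dt
=\frac{4\gamma_0^{3/2}}{3\pi\sqrt{\beta_0}}\,\|w\|_1 .
\]
The lemma follows from \eqref{consts}, since $\frac4{3\pi}(2e)^{-3/2}>\frac1{30}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}}
If the rates $R_j$ grow at least like $(12s)^j$, then the bound of Lemma~\ref{key} does not deteriorate with the number of scales. The next lemma, proved in the appendix, arranges this. Call a block \emph{full} in a monomial if all its $k$ variables occur in that monomial.

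\begin{lemma}\label{choice}
Let $d$ be an integer with $1\leq d<n/2$. Put $p=d/n$, $\delta=\frac12-p$ and $L=\log(2/p)$. Let $k$ be an integer with
\begin{equation}\label{krange}
\frac{5000L^2}{p\delta}\leq k\leq\frac{\delta d}2,
\end{equation}
and let $q=\lfloor\delta(2n+d)/k\rfloor$. There is a set of monomials whose span $\cC^*$ has the following properties.
\begin{enumerate}
\item[(a)] $\theta(\cC^*)\geq\frac1{50}\sqrt{R(d,n)}$.
\item[(b)] Each monomial in the set has degree at most $d+k$, and for every $j\leq q$ at least $(j-1)/2$ of the first $j$ blocks are not full in it.
\end{enumerate}
\end{lemma}

We will also use the inequality
\begin{equation}\label{odds}
\log\frac{1-x}x\leq6(1-2x)\log\frac1x,\qquad0<x\leq\tfrac12 .
\end{equation}
For $x\leq\frac14$ it is immediate. For $x\geq\frac14$ the left side is at most $(1-2x)/(x\ln2)\leq6(1-2x)$.

\subsubsection{Lower bound}
Put $\alpha=r/n$, $\Lambda=\log(1/\alpha)\geq1$ and $C_0=2\cdot10^6$. We must show that $\theta(\cC)\geq2^{-O(\Lambda^3/\alpha)}\sqrt{R(r,n)}$, with an absolute implied constant. Let $\Delta$ be the least positive integer such that
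\[
\Delta\delta\geq C_0\Lambda^2/\alpha,\qquad\text{where }\delta=\tfrac12-\alpha+\Delta/n .
\]
Then $\Delta\geq2$. Passing from $\Delta-1$ to $\Delta$ at most doubles each of the two factors on the left, so
\begin{equation}\label{Dd}
\Delta\delta\leq4C_0\Lambda^2/\alpha .
\end{equation}

Suppose first that $\Delta>r/4$. Then $\delta\geq\frac18$, and \eqref{Dd} gives $r=O(\Lambda^2/\alpha)$. Hence $\log K\leq r\log(e/\alpha)=O(\Lambda^3/\alpha)$. The code contains all affine functions, so Parseval's identity gives $M(w)\geq\|w\|_2\geq\|w\|_1/\sqrt N$. Thus $\theta(\cC)\geq\sqrt{R(r,n)/K}$, which suffices.

Suppose now that $\Delta\leq r/4$. Take $d=r-\Delta$ and $k=\lfloor\Delta/8\rfloor$. Then $p=d/n\geq\alpha/2$, $\delta=\frac12-p$ and $L\leq3\Lambda$. Since $\Delta\geq C_0$, we have
\[
k\geq\frac\Delta{16}\geq\frac{C_0\Lambda^2}{16\alpha\delta}\geq\frac{5000L^2}{p\delta}.
\]
Both $\delta n$ and $pn$ are at least $\Delta$, and one of $\delta,p$ is at least $\frac14$. So $\delta d=\delta pn\geq\Delta/4\geq2k$, and \eqref{krange} holds. The code of Lemma~\ref{choice} is contained in $\cC$, whence
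\begin{equation}\label{almost}
\theta(\cC)\geq\tfrac1{50}\sqrt{R(d,n)} .
\end{equation}

It remains to compare the orders $d$ and $r$. Put $x=(d-\Delta)/n$, so that $x\geq\alpha/2$ and $1-2x\leq4\delta$. For $i>d-\Delta$, inequality \eqref{odds} gives
\[
\binom ni\Big/\binom n{i-1}\leq\frac{1-x}x\leq2^{48\delta\Lambda}.
\]
Comparing $\binom ni$ with $\binom n{i-\Delta}$ for $d<i\leq r$, we get $K(r,n)\leq(1+2^{48\Delta\delta\Lambda})K(d,n)$. By \eqref{Dd}, this factor is $2^{O(\Lambda^3/\alpha)}$. Together with \eqref{almost}, this proves the lower bound.

\subsubsection{Upper bound}
The middle inequality of the theorem is \eqref{theta}. The last one is standard and holds for every code with $2^K$ words. For uniformly random signs $w$ and $\lambda>0$,
\[
e^{\lambda\E M(w)}\leq\sum_{v\in\cC}\E\,e^{\lambda\langle w,v\rangle}\leq2^Ke^{\lambda^2N/2}.
\]
Optimizing over $\lambda$ gives $N-2\rho\leq\E M(w)\leq\sqrt{2NK\ln2}$.

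\subsection{Proof of Corollary~\ref{cor}}
Let $\theta=\theta(\RM(r,n))$. By Theorem~\ref{main} and the discussion after it, $\theta\geq2c\sqrt{K/N}$ for some $c=c(\epsilon)>0$. The support function of the cube $[-\theta,\theta]^N$ is $\theta\|w\|_1\leq M(w)$, so this cube lies in the convex hull of the code. In particular $\theta(-1)^f$ is the mean of a random codeword. That codeword agrees with $f$ at each point with probability $(1+\theta)/2$, which is part (1).

Choosing such codewords independently for $\nu$ given words yields
\[
\rho_\nu\leq N-2^{-\nu}(1+\theta)^\nu N\leq(1-2^{-\nu})N-\nu2^{-\nu}\theta N.
\]
Conversely, take $\nu$ independent uniform words. The number of positions at which they all agree with a fixed $\nu$-tuple of codewords is binomial with parameters $N$ and $2^{-\nu}$. By Hoeffding's lemma and the argument for the upper bound above, its maximum over the $2^{\nu K}$ tuples has mean at most $2^{-\nu}N+\sqrt{\nu NK(\ln2)/2}$. This proves part (2).

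\subsection{Proof of Theorem~\ref{polar}}
Only the first inequality needs proof. All constants below depend only on $W$ and $\epsilon$, and $n$ is large. Let $r$ be the largest integer with $K(r,n)\leq K$. Then $r/n$ lies in a fixed compact subinterval $J$ of $(0,\frac12)$. By the upper bound in \eqref{sandwich}, every row with
\begin{equation}\label{chosen}
A(b)>2^{n-r-1}A_0
\end{equation}
has degree at most $r$. There are thus at most $K$ such rows, and so all of them belong to $\cC$.

Choose a constant $k$ that satisfies the first inequality of \eqref{krange} for all $p$ in a neighborhood of $J$. Choose a constant $\ell$ with $2^\ell A_0>2(5k+1)$. Apply Lemma~\ref{choice} to the $n-\ell$ variables $x_{\ell+1},\dots,x_n$, with $d=r-k$. Its hypotheses hold for large $n$, and $q=\Theta(n)$.

Let $b$ be the index of one of the monomials that span $\cC^*$. Its first $\ell$ digits are ones, and each block that is not full contributes another one. By property (b),
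\[
\sum_{i=1}^n(1-b_i)2^{-S_i}\leq2^{-\ell}\Bigl(k\sum_{j=1}^q2^{-(j-2)/2}+n2^{-(q-1)/2}\Bigr)\leq2^{-\ell}(5k+1)<\frac{A_0}2 .
\]
Since $S_n\geq n-r$, the lower bound in \eqref{sandwich} gives \eqref{chosen}. Hence $\cC$ contains $\cC^*$, regarded as a set of functions of all $n$ variables.

The monomials $x_1,\dots,x_\ell$ also belong to $\cC$. For each of them the first $\ell$ steps lead to a fixed channel with Bhattacharyya parameter less than $1$, and all later steps are $+$. So $A(b)$ is at least a positive constant times $2^n$, and \eqref{chosen} holds.

Now let $w$ be a real vector on $\F^\ell\times\F^{n-\ell}$. For $z\in\F^\ell$ put $\hat w_z(x)=\sum_y(-1)^{z\cdot y}w(y,x)$. By Fourier inversion, $|w(y,x)|$ is at most the average of $|\hat w_z(x)|$ over $z$. Therefore some $z$ has $\|\hat w_z\|_1\geq2^{-\ell}\|w\|_1$. The words $(-1)^{z\cdot y}v(x)$ with $v\in\cC^*$ lie in $\cC$, so
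\[
\theta(\cC)\geq2^{-\ell}\theta(\cC^*)\geq\frac{2^{-\ell}}{50}\sqrt{R(r-k,n-\ell)} .
\]
Finally, $K<K(r+1,n)$. Since $r/n\in J$, both $K(r+1,n)$ and $K(r-k,n-\ell)$ are within constant factors of $\binom nr$. Hence $\theta(\cC)\geq c\sqrt{K/N}$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{choice}}
Put $\sigma=\sqrt{pk}$ and $a=\lfloor\sigma^2-2\sigma\rfloor$, and let $s$ be the least even integer with $s\geq1/R(a,k)$. Since $L\geq2$ and $\delta<\frac12$, condition \eqref{krange} gives
\begin{equation}\label{sizes}
\sigma\geq100L,\qquad \delta^2d\geq2\delta k\geq\sigma^2\delta\geq20000 .
\end{equation}
As $n-2\delta n=2d$ and $k\leq\delta d/2$, we have $q\geq1$ and
\[
\tfrac32d\leq2d-\delta d\leq n_q\leq2d-\delta d/2 .
\]
Chebyshev's inequality now yields $1-R(d,n_q)\leq(n_q/4)/(\delta d/4)^2\leq8/(\delta^2d)\leq\frac14$. We may therefore take $U_q=\RM(d,n_q)$.

For $1\leq i\leq q$, let $\cM_i$ consist of the monomials on $\Omega_i$ that satisfy the following two conditions for every $l$ with $i\leq l\leq q$.
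\begin{enumerate}
\item[(i)] The degree in the variables of $\Omega_l$ is at most $d-(l-i)a$.
\item[(ii)] At most half of the blocks $i+1,\dots,l$ are full.
\end{enumerate}
The set $\cM_i$ is closed under divisors. It contains $1$, because $qa\leq qkp\leq d$.

To check (E), multiply a member of $\cM_i$ on $\Omega_j$ by a monomial of degree at most $a$ in block $j$. Condition (i) is unaffected for $l\geq j$. For $l<j$ the degree is at most $d-(j-i)a+a\leq d-(l-i)a$. Condition (ii) is unaffected because $a<k$.

Let $\cC^*$ be the resulting code. The code $U_{i-1}$ is spanned by products of a member of $\cM_i$ with an arbitrary monomial in block $i$. Such a product has degree at most $d+k$ and avoids the blocks before $i$. For $j\geq i$, at least $i-1+(j-i)/2\geq(j-1)/2$ of its first $j$ blocks are not full. The monomials of $U_q$ avoid all blocks. This proves (b).

For (a) we need two more lemmas.

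\begin{lemma}\label{ballot}
For $1\leq i\leq q$ we have $R_i\geq\frac12R(d,n_i)$.
\end{lemma}
\begin{IEEEproof}
The case $i=q$ is clear, so let $i<q$. Deleting a random variable from a uniform monomial of degree $m$ gives a uniform monomial of degree $m-1$. Hence the fraction of monomials of degree $m$ that lie in $\cM_i$ is nonincreasing in $m$. It suffices to show that this fraction is at least $\frac12$ for $m=d$.

Take a uniform monomial of degree $d$ on $\Omega_i$, and let $T_l$ be its degree in block $l$. Put $p_i=d/n_i\in[p,\frac23]$. The variables $T_{i+1},\dots,T_q$ are exchangeable and hypergeometric, with mean $p_ik$ and variance at most $p_ik$. Condition (i) says that all the averages $(T_{i+1}+\dots+T_l)/(l-i)$, $i<l\leq q$, are at least $a$.

The running averages of an exchangeable sequence, read backwards, form a martingale whose last term is the first variable. By Doob's maximal inequality, (i) fails with probability at most
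\[
\frac{p_ik}{(p_ik-a)^2}\leq\frac{pk}{(pk-a)^2}\leq\frac14 .
\]
Here we used that $z/(z-a)^2$ decreases for $z>a$. The indicators of the events $T_l=k$ are also exchangeable, with mean at most $p_i^k$. By the maximal inequality again, (ii) fails with probability at most $2(\frac23)^k\leq\frac14$.
\end{IEEEproof}

\begin{lemma}\label{growth}
For $1\leq j\leq q$ we have $R(d,n_j)\geq\frac34(12s)^jR(d,n)$.
\end{lemma}
\begin{IEEEproof}
Write $D(x)=1-h(x)$. We use Pinsker's inequality in the form $D(p)\geq2\delta^2$, together with the estimates \cite[Ch.~10]{MS77}
\[
R(d,n)\leq2^{-nD(p)},\qquad\binom km\geq\frac{2^{kh(m/k)}}{\sqrt{8m}}\quad(1\leq m<k).
\]

We first bound $s$. Let $p'=p-4\sigma/k$, which is at least $p/2$. The interval $[\sigma^2-4\sigma,\sigma^2-2\sigma]$ contains at least $\sigma$ integers $m$. Each of them satisfies $m\leq a$ and $\binom km\geq2^{kh(p')}/(\sqrt8\sigma)$. So $R(a,k)\geq2^{-kD(p')}/\sqrt8$. As $s\leq2/R(a,k)$, we get $\log(12s)\leq kD(p')+7$. By the convexity of $D$, inequality \eqref{odds} and $pL\leq1$,
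\[
kD(p')-kD(p)\leq4\sigma\log\frac{1-p'}{p'}\leq24\sigma L\Bigl(2\delta+\frac{8\sigma}k\Bigr)\leq48\sigma L\delta+192 .
\]
In view of \eqref{sizes}, it follows that
\begin{equation}\label{cost}
\log(12s)\leq kD(p)+\sigma^2\delta .
\end{equation}

Next, $R(d,m)$ is the probability that the $(d+1)$-st success in fair coin tossing comes after time $m$. The law of this time is log-concave, and hence so is its tail. Thus $m\mapsto R(d,m)$ is log-concave, and
\[
R(d,n_j)\geq R(d,n)^{1-j/q}R(d,n_q)^{j/q}\geq\tfrac34R(d,n)\,2^{jnD(p)/q}.
\]
Since $q\leq\delta(2+p)n/k$ and $1-2\delta=2p$,
\[
\frac{nD(p)}q\geq\frac{kD(p)}{\delta(2+p)}=kD(p)\Bigl(1+\frac{p(2-\delta)}{\delta(2+p)}\Bigr)\geq kD(p)+\frac65pk\delta .
\]
By \eqref{cost}, the right side is at least $\log(12s)$.
\end{IEEEproof}

Lemmas~\ref{ballot} and~\ref{growth} give $R_j\geq\frac38(12s)^jR(d,n)$. Consequently
\[
\sum_{j=1}^q\frac{(6s)^j}{R_j}\leq\frac8{3R(d,n)} .
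\]
Part (a) now follows from Lemma~\ref{key}, since $30\sqrt{8/3}<50$.

\end{document}
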